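# The Privacy Cost of the Update Order in Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private block coordinate methods draw their blocks at random, but their privacy analyses make no use of this randomness. With $b$ blocks and Lipschitz losses, they charge one epoch as much as $b$ full gradient steps. We determine the true charge, up to absolute constants, for the four standard update orders. It is $1$ for independent sampling, $\log b$ for random reshuffling, and $b$ for the cyclic order. If every sample is as smooth as the empirical risk, the charges become $1$, $1$ and $\log^2 b$, and we give the tight interpolation between these regimes. Random reshuffling is optimal among all orders that visit each block once per epoch. The savings hold even when all blocks and iterates are published. In contrast, a secret random order that is reused eventually costs as much as the cyclic order, even if only the final model is released.

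## 1 Introduction

Differentially private coordinate descent (DP-CD) was introduced by Mangold et al. (2022). Maranjyan, Sadiev and Richtárik (2024) extended it to DP-SkGD, which updates a random set $S$ of coordinates and scales its noise to a Lipschitz constant $L_S$ of that set.

The law of $S$ is central to the utility bound of DP-SkGD, but it plays no role in the privacy proof. That proof assumes, at every step, that the gradient of the changed sample lies entirely in the block being read. It would give the same answer for any order of the blocks.

A gradient of norm $L$ cannot have norm $L$ in all blocks at once. To realize the worst case, a loss must keep moving its gradient into the block that will be read next. It must do so while being a fixed convex function of the current iterate. This raises a question: **how much noise does each way of ordering the blocks really need?**

We answer it with matching upper and lower bounds. The answer depends on how predictable the order is and on how quickly the gradient of one sample can turn.

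## 2 Problem Formulation and Contributions

For a dataset $D=(\zeta_1,\dots,\zeta_n)\in\mathcal X^n$, the empirical risk is
$$f_D(w)=\frac1n\sum_{i=1}^n\ell(w;\zeta_i),\qquad w\in\mathbb R^d .$$
With its prescribed step sizes, the inner loop of DP-SkGD is
$$\theta^k=\theta^{k-1}-\mathbf M^{-1}\mathbf I_{S_k}\big(\nabla f_D(\theta^{k-1})+\sigma_{S_k}\xi^k\big),\qquad k=1,\dots,K. \tag{1}$$
Here $\mathbf M$ is a positive diagonal matrix, $\mathbf I_S$ is the projection onto the coordinates in $S$, and the $\xi^k\sim\mathcal N(0,\mathbf I)$ are independent. We ask for the least noise that makes (1) private.

### 2.1 Summary of Contributions

- In Section 4.1, we calibrate the noise for arbitrary overlapping and dependent sets $S_k$ through a fractional set cover. The calibration is tight for every i.i.d. sampling run for sufficiently many steps.
- In Sections 4.2 and 4.3, we prove our main result, summarized in Table 1. It gives the necessary and sufficient noise for independent, reshuffled, shuffled-once and cyclic blocks, at every level of per-sample smoothness.
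- In Section 4.4, we show that the new calibration improves the convex utility bounds of DP-SkGD and DP-CD on Lipschitz losses by factors $\sqrt b$ and $\sqrt d$.

## 3 Preliminaries and Assumptions

Norms are Euclidean and logarithms are natural. We write $\mathbf 1_F$ for the indicator vector of $F$ and $\mathbf 1$ for the all-ones vector. The letters $c,C$, with or without indices or primes, denote positive absolute constants.

### 3.1 Schedules

A *schedule* is a random sequence $(S_1,\dots,S_K)$ of subsets of $[d]$. It is independent of the noise, and its law does not depend on the data.

For block sampling, fix a partition $A_1,\dots,A_b$ of $[d]$ and let $K=bT$. The steps are divided into $T$ *epochs* of length $b$. We consider four schedules.

- **Independent sampling.** Each step draws a uniform block.
- **Random reshuffling.** Each epoch draws a new uniform permutation of the blocks.
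- **Shuffle-once.** One uniform permutation is drawn and used in all epochs.
- **Cyclic.** Every epoch uses the order $A_1,\dots,A_b$.

A schedule is *sweeping* if every epoch visits each block exactly once.

### 3.2 Assumptions

All losses are convex and differentiable in $w$.

**Assumption 3.1 (Component Lipschitzness on a cover).** A family $\mathcal U$ of sets covers $[d]$, and $\|\mathbf I_U\nabla\ell(w;\zeta)\|\le L_U$ for all $U\in\mathcal U$, $w$ and $\zeta$.

Maranjyan et al. take $\mathcal U$ to be the range of the sampling, and mention covers in a footnote. For $\nu\in\mathbb R^d_+$, define
$$\operatorname{cov}(\nu)=\min\Big\{\sum_{U\in\mathcal U}t_UL_U^2:\ t\ge0,\ \sum_{U\ni j}t_U\ge\nu_j\ \text{ for all } j\Big\}.$$
Linear programming duality, in the variables $g_j^2$, gives
$$\operatorname{cov}(\nu)=\max\Big\{\sum_j\nu_jg_j^2:\ \|\mathbf I_Ug\|\le L_U\ \text{ for all } U\in\mathcal U\Big\}. \tag{2}$$

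**Assumption 3.2 (Lipschitzness and smoothness).** We have $\mathbf M=M\mathbf I$. Each $\ell(\cdot;\zeta)$ is $L$-Lipschitz and $\kappa M$-smooth, where $\kappa\in[1,\infty]$. The set $\mathcal D$ of admissible datasets consists of those for which $f_D$ is $M$-smooth.

Thus $\kappa$ is the step size times the smoothness of one sample. For $\kappa=1$, every dataset is admissible. For $\kappa=\infty$, only the empirical risk is assumed smooth, as in the analysis of DP-SkGD.

### 3.3 Differential Privacy (DP)

Two datasets are *neighbors* if they differ in one sample. A release is $(\epsilon,\delta)$-DP if $\mathbb P_D(\mathcal E)\le e^\epsilon\,\mathbb P_{D'}(\mathcal E)+\delta$ for all admissible neighbors $D,D'$ and all events $\mathcal E$ determined by the release. Throughout,
$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/200,\qquad \lambda=\log(2/\delta).$$
The *transcript* is $(S_k,\theta^k)_{k\le K}$. The privacy proofs for DP-CD and DP-SkGD protect the entire transcript, and so do ours.

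## 4 Sketched Gradient Descent with a General Schedule

### 4.1 Privacy Guarantees

The relevant quantity is the precision with which coordinate $j$ is expected to be read, given the earlier sets:
$$\nu^k_j=\mathbb E\big[\,\mathbb 1\{j\in S_k\}\,\sigma_{S_k}^{-2}\ \big|\ S_1,\dots,S_{k-1}\big].$$

**Theorem 4.1 (Proof in Appendix B.1).** Let Assumption 3.1 hold. Suppose that, almost surely,
$$\sum_k\operatorname{cov}(\nu^k)\le W\qquad\text{and}\qquad\max_k\operatorname{cov}(\mathbf 1_{S_k})/\sigma_{S_k}^2\le B .$$

1. If $16\lambda(2W+\lambda B)\le n^2\epsilon^2$, the transcript is $(\epsilon,\delta)$-DP.
2. Suppose the $S_k$ are i.i.d. and $W=K\operatorname{cov}(\nu^1)\ge8\lambda B$. If the transcript is $(\epsilon,\delta)$-DP for all linear losses satisfying Assumption 3.1, then $\lambda W<8n^2\epsilon^2$.

Up to constants, the calibration of DP-SkGD corresponds to the feasible cover $t_U=\mathbb P(S=U)/\sigma_U^2$. This cover is optimal if only the constants of disjoint blocks are known. It can be far from optimal once a global Lipschitz constant is known.

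Indeed, for $\mathcal U=\{[d]\}$ we have $\operatorname{cov}(\nu)=L^2\max_j\nu_j$. With a common noise scale $\sigma$, the quantity $W\sigma^2/L^2$ is then the score of an optimal player who guesses each block before it is drawn. Per epoch, this score is $1$ for independent sampling, $\sum_{r\le b}1/r$ for reshuffling, and $b$ for the cyclic order. It remains to find out how well a smooth convex loss can play this game.

### 4.2 Block Sampling

Let $\sigma_S=\sigma$ for all $S$, and set $\bar\kappa=\min\{\kappa,\sqrt b\}$. Define
$$\sigma_0^2=\frac{L^2T\lambda}{n^2\epsilon^2},\qquad \Lambda_{\rm RR}=1+\log\bar\kappa,\qquad \Lambda_{\rm cyc}=\bar\kappa^2\log^2\frac{eb}{\bar\kappa^2}.$$
Up to a constant, $\sigma_0^2$ is the noise variance used by $T$ steps of private full gradient descent.

**Table 1.** The order of the required $\sigma^2/\sigma_0^2$. The last three rows are tight under the conditions of Theorems 4.2 and 4.3.

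| | $\kappa=1$ | $1\le\kappa\le\sqrt b$ | $\kappa\ge\sqrt b$ |
|---|---|---|---|
| Calibration of DP-CD and DP-SkGD | $b$ | $b$ | $b$ |
| Independent sampling | $1$ | $1$ | $1$ |
| Random reshuffling | $1$ | $1+\log\kappa$ | $\log b$ |
| Cyclic or shuffle-once | $\log^2b$ | $\kappa^2\log^2(eb/\kappa^2)$ | $b$ |

**Theorem 4.2 (Proof in Appendix B.2).** Let Assumption 3.2 hold and let $T\ge8\lambda$. Take

- $\Lambda=1$ for independent sampling;
- $\Lambda=\Lambda_{\rm RR}$ for random reshuffling;
- $\Lambda=\Lambda_{\rm cyc}$ for an arbitrary sweeping schedule.

If $C\Lambda\sigma_0^2\le\sigma^2\le L^2/d$, the transcript is $(\epsilon,\delta)$-DP.

The restriction $\sigma^2\le L^2/d$ says that the noise of one epoch is no larger than one gradient. The choice $\sigma^2=C\Lambda\sigma_0^2$ satisfies it once $n^2\epsilon^2\ge C\Lambda dT\lambda$. For independent sampling, and for $\kappa\ge\sqrt b$, the proof uses neither this restriction nor smoothness, so it covers all datasets.

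### 4.3 Lower Bounds

**Theorem 4.3 (Proof in Appendix C).** Let $b\ge4$, $T\ge8\lambda$, $\kappa\in[1,\infty]$ and $n\epsilon\ge Cb^3T\log(bT/\delta)$. In each case below, there is a loss satisfying Assumption 3.2 for which the stated release is not $(\epsilon,\delta)$-DP.

1. **Independent sampling** with $\sigma^2\le c\sigma_0^2$. The release is the transcript.
2. **Any sweeping schedule** with $\sigma^2\le c\Lambda_{\rm RR}\sigma_0^2$. The release is the transcript.
3. **The cyclic schedule** with $\sigma^2\le c\Lambda_{\rm cyc}\sigma_0^2$. The release is $\theta^K$ alone, or $\frac1K\sum_{k=1}^K\theta^k$ alone.
4. **Shuffle-once** with $\sigma^2\le c\Lambda_{\rm cyc}\sigma_0^2$, provided $T\ge Cb^5$ and every block has at least two coordinates. The release is as in case 3, so the permutation is kept secret.

By case 2, no sweeping schedule protects the transcript with less noise than random reshuffling, up to a constant.

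In the sweeping constructions, the data push one coordinate of each block downward at a constant speed. During an epoch, the blocks not yet visited lag behind the others. The changed sample penalizes this lag, so its gradient points at blocks that are about to be read.

Case 4 needs another idea, because the loss is fixed before the permutation is drawn. We add a convex term under which the blocks drift apart at speeds determined by their positions in the order. The iterate then records the permutation, and the changed sample reads it from there.

### 4.4 Utility Guarantees

**Corollary 4.4 (Proof in Appendix D).** Let Assumption 3.2 hold with $\kappa=\infty$. Let $w^\star$ minimize $f_D$, with $\|\theta^0-w^\star\|\le R$. Let the $S_k$ be i.i.d. with $\mathbb P(j\in S_k)=p$ for all $j$, and set
$$K=\Big\lceil\frac{MRn\epsilon}{pL\sqrt{d\lambda}}\Big\rceil,\qquad\sigma^2=\frac{48\,pKL^2\lambda}{n^2\epsilon^2}.$$
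If $pK\ge\lambda$, the transcript is $(\epsilon,\delta)$-DP, and $\bar\theta=\frac1K\sum_{k=0}^{K-1}\theta^k$ satisfies
$$\mathbb E f_D(\bar\theta)-f_D(w^\star)\le C\,\frac{LR\sqrt{d\lambda}}{n\epsilon}.$$

### 4.5 Comparison

**DP-CD and DP-SkGD.** To our knowledge, the best previous calibration of (1) is $\sigma_U^2=12L_U^2K\log(1/\delta)/(n\epsilon)^2$ (Mangold et al., 2022; Maranjyan et al., 2024). Over the class of $L$-Lipschitz losses, the best valid constants are $L_U=L$, which gives the first row of Table 1. The resulting convex utility bound is larger than that of Corollary 4.4 by a factor $p^{-1/2}$. The corollary recovers the rate of DP-SGD (Bassily et al., 2014).

**Privacy amplification.** Chen et al. (2024) and Dong et al. (2025) amplify privacy by giving each sample its own hidden random set of coordinates. In (1), all samples share one set, which may be public. The order of the *samples* is known to affect the privacy of DP-SGD (Chua et al., 2024). Here every step uses every sample.

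**Update orders without privacy.** Cyclic coordinate descent can converge much more slowly than independent sampling (Sun and Ye, 2021). Reshuffling matches the worst-case complexity of independent sampling on smooth strongly convex problems (Li and Sun, 2026). Table 1 shows that privacy separates these two random orders when $\kappa$ is large.

**Techniques.** Lemma A.1 is a standard martingale argument in the style of fully adaptive composition (Feldman and Zrnic, 2021; Whitehouse et al., 2023). The guessing game is that of Diaconis and Graham (1981). Lemma B.2 uses the Rademacher–Menshov dyadic decomposition. Lemma C.1 adapts the Hilbert-matrix example for triangular truncation (Kwapień and Pełczyński, 1970), an operator that Oswald (1994) and Sun and Hong (2015) connected to cyclic methods. Annamalai (2024) used a nonconvex loss to store information in the iterate of DP-SGD. Our storage mechanism is convex and records the update order.

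## 5 Conclusion and Future Work

Changing the update order can change the noise variance that block coordinate descent needs by a factor of $b$. The saving comes from fresh randomness in the order, and a single secret shuffle cannot sustain it.

Several questions remain. Our lower bounds for independent sampling and reshuffling concern the transcript, and we do not know whether the factor $\log\bar\kappa$ survives when only the final model is released. The lower bounds for sweeping schedules use a linear drift and require $n$ to be large compared with $T$. We have not optimized the powers of $b$ in their conditions, and the number of epochs after which shuffle-once loses its advantage is open.

## Appendix A: Lemmas on Privacy Loss

For an ordered pair of neighbors $(D,D')$, define
$$g=\tfrac n2(\nabla f_D-\nabla f_{D'}),\qquad X_k=\|\mathbf I_{S_k}g(\theta^{k-1})\|^2,\qquad V=\frac4{n^2}\sum_{k=1}^K\frac{X_k}{\sigma_{S_k}^2}.$$
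The field $g$ is half the difference of two sample gradients, so it inherits their norm bounds and their Lipschitz constant. Let $\mathcal F_k$ be generated by the sets and the noise of the first $k$ steps.

**Lemma A.1.** Let $v=\epsilon^2/(4\lambda)$. If $\mathbb P_D(V>v)\le e^{-\lambda}$ for every ordered pair of admissible neighbors, the transcript is $(\epsilon,\delta)$-DP.

*Proof.* Given the earlier transcript, $S_k$ has the same law under both datasets. In the run on $D$, the log-likelihood ratio is therefore $Z+V/2$, where
$$Z=\sum_k\frac{2}{n\sigma_{S_k}}\big\langle\mathbf I_{S_k}g(\theta^{k-1}),\xi^k\big\rangle .$$
Successive conditioning gives $\mathbb E e^{tZ-t^2V/2}=1$. Markov's inequality with $t=\sqrt{2\lambda/v}$ yields $\mathbb P_D(Z>\sqrt{2v\lambda},\,V\le v)\le e^{-\lambda}$. Since $\sqrt{2v\lambda}+v/2\le\epsilon$, the log-likelihood ratio exceeds $\epsilon$ with probability at most $2e^{-\lambda}=\delta$. ∎

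**Lemma A.2.** Let $Y$ be a function of an $(\epsilon,\delta)$-DP release. Suppose $Y=G$ in the run on $D$ and $Y\ge G'+\mu$ in the run on a neighbor $D'$, each outside an event of probability at most $\delta$. If $G$ and $G'$ are standard normal, then $\mu<4\epsilon/\sqrt\lambda$.

*Proof.* For $t,\mu\ge0$, the normal tail satisfies $\bar\Phi(t+\mu)\le e^{-\mu t}\bar\Phi(t)$ and $\bar\Phi(t)\ge e^{-t^2}/4$. Privacy of the event $\{Y>t+\mu\}$ gives
$$\bar\Phi(t)(1-e^{\epsilon-\mu t})\le(2+e^\epsilon)\delta\le5\delta .$$
Suppose $\mu\ge4\epsilon/\sqrt\lambda$ and take $t=\sqrt\lambda/2$. The left side is at least $\frac\epsilon8(\delta/2)^{1/4}$. Hence $\epsilon\le48\delta^{3/4}$, which contradicts $\delta\le\epsilon^2/200$. ∎

## Appendix B: Privacy Analysis

### B.1 Proof of Theorem 4.1

Put $\tilde X_k=X_k/\sigma_{S_k}^2$. The vector $g(\theta^{k-1})$ is $\mathcal F_{k-1}$-measurable and feasible in (2). Thus $\tilde X_k\le B$ and
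$$\mathbb E[\tilde X_k\mid\mathcal F_{k-1}]=\sum_j\nu_j^k\,g_j(\theta^{k-1})^2\le\operatorname{cov}(\nu^k).$$
Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(B^{-1}\sum_{i\le k}(\tilde X_i-2\operatorname{cov}(\nu^i))\big)$ is a supermartingale. So $V\le4(2W+\lambda B)/n^2$ with probability at least $1-e^{-\lambda}$. Lemma A.1 proves part 1.

For part 2, let $g$ attain the maximum in (2) for $\nu^1$. Use the losses $\pm\langle g,w\rangle$ and flip the sign of one sample. The $\tilde X_k\in[0,B]$ are now i.i.d., and their sum has mean $W$. By Chernoff's bound, $V\ge2W/n^2$ outside an event of probability $e^{-W/(8B)}\le\delta$.

Given the schedule, the noisy partial gradients divided by their noise scales form a Gaussian vector with identity covariance. Its means under the two datasets are at distance $\sqrt V$. Apply Lemma A.2 to the centered projection onto the line through these means. This gives $\sqrt{2W}/n<4\epsilon/\sqrt\lambda$. ∎

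### B.2 Proof of Theorem 4.2

Replace $\ell$ by $\frac M{L^2}\ell(\theta^0+\frac LM w;\zeta)$ and $\sigma$ by $\sigma/L$. We may then assume, here and in Appendix C, that $L=M=1$ and $\theta^0=0$. In particular, $\|g\|\le1$ and $g$ is $\kappa$-Lipschitz. Write $f=f_D$.

Independent sampling follows from Theorem 4.1 with $W=T/\sigma^2$ and $B=1/\sigma^2$. For the other schedules, Lemma A.1 reduces the theorem to
$$\mathbb P_D\Big(\sum_kX_k>C'\Lambda T\Big)\le e^{-\lambda}. \tag{3}$$

We first bound how far the iterate can move.

**Lemma B.1.** Suppose consecutive steps on disjoint blocks lead from $\theta$ to $\theta'$. Let $U$ be the union of these blocks, and let $\sigma\xi$, supported on $U$, collect the noise used. Then
$$\|\theta'-\theta\|\le2\,\|\mathbf I_U\nabla f(\theta)+\sigma\xi\|.$$

*Proof.* By smoothness, a step with displacement $\Delta$ changes $f$ by at most $-\frac12\|\Delta\|^2-\langle\sigma\xi,\Delta\rangle$. The displacements have disjoint supports. Summing them and using convexity gives
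$$\langle\nabla f(\theta),\theta'-\theta\rangle\le f(\theta')-f(\theta)\le-\tfrac12\|\theta'-\theta\|^2-\langle\sigma\xi,\theta'-\theta\rangle .$$
Rearrange and apply the Cauchy–Schwarz inequality. ∎

#### Arbitrary sweeping schedules

**Lemma B.2.** Let $u_0,\dots,u_b$ be the iterates of one sweeping epoch. For every integer $J\ge0$,
$$\Big(\sum_{k\text{ in the epoch}}X_k\Big)^{1/2}\le\sqrt{\lceil b/2^J\rceil}+J\kappa\,\|u_b-u_0\|.$$

*Proof.* For $0\le i<b$, let $U_i$ be the block read at $u_i$. Define
$$G_l=\sum_{i=0}^{b-1}\mathbf I_{U_i}\,g\big(u_{2^l\lfloor i/2^l\rfloor}\big).$$
The left side of the claim is $\|G_0\|$. The vector $G_J$ consists of restrictions of $\lceil b/2^J\rceil$ values of $g$ to disjoint sets. Hence $\|G_J\|^2\le\lceil b/2^J\rceil$.

Consider a dyadic interval $[i,i+2^{l+1})$. On the blocks of its first half, $G_l-G_{l+1}$ vanishes. On those of its second half, it agrees with the single vector $g(u_{i+2^l})-g(u_i)$. Sum over the intervals with $i+2^l<b$:
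$$\|G_l-G_{l+1}\|^2\le\kappa^2\sum_i\|u_{i+2^l}-u_i\|^2\le\kappa^2\|u_b-u_0\|^2 .$$
The last step uses disjointness of supports. The triangle inequality finishes the proof. ∎

If $\kappa\ge\sqrt b$, then (3) follows from $X_k\le1$. Otherwise, take $J=\lceil\log_2(b/\kappa^2)\rceil$. By Lemmas B.1 and B.2, an epoch with noise $\sigma\xi$ contributes at most
$$4\kappa^2+16J^2\kappa^2(1+\sigma^2\|\xi\|^2).$$
The sum of $\|\xi\|^2$ over all epochs is $\chi^2_{dT}$. Since $\mathbb Ee^{\chi^2_{dT}/4}=2^{dT/2}$, this sum is at most $2dT+4\lambda$ with probability at least $1-e^{-\lambda}$. Together with $d\sigma^2\le1$ and $T\ge8\lambda$, this proves (3) for $\Lambda_{\rm cyc}$.

#### Random reshuffling

**Lemma B.3.** At any time in a reshuffled epoch, the conditional expectation of the sum of $X_k$ over the remaining steps of that epoch is at most $35\Lambda_{\rm RR}$.

*Proof.* Condition on the past, and suppose $m\ge1$ blocks remain. For $0\le r\le m$, let $u_r$ be the iterate when $r$ blocks remain, and let $U_r$ be their union. Set
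$$\beta_r=\mathbb E\|\mathbf I_{U_r}g(u_r)\|^2,\qquad\tau_r=\mathbb E\|u_0-u_r\|^2 .$$
The expectation to be bounded is $\sum_{r=1}^m\beta_r/r$. Since $\beta_r\le1$, it is at most $1+\log b$. This settles the case $\kappa\ge\sqrt b$.

Let $\kappa<\sqrt b$. We first show that little movement is left near the end of the epoch. The next block is uniform among those remaining, so Lemma B.1 gives
$$\tau_r-\tau_{r-1}=\mathbb E\|u_{r-1}-u_r\|^2=\frac1r\,\mathbb E\big[\|\mathbf I_{U_r}\nabla f(u_r)\|^2+\sigma^2|U_r|\big]\ge\frac{\tau_r}{4r}.$$
The same lemma gives $\tau_m\le8$. Therefore
$$\tau_r\le8\prod_{i=r+1}^m\Big(1-\frac1{4i}\Big)\le8\Big(\frac{r+1}{m+1}\Big)^{1/4}.$$

For $r\ge1$, compare $u_r$ with the earlier iterate $u_s$, where $s=\lceil\sqrt{rm}\rceil$. Given the history up to $u_s$, each remaining block belongs to $U_r$ with probability $r/s$. Also, $\|u_r-u_s\|\le\|u_0-u_s\|$ and $s+1\le3\sqrt{rm}$. Hence
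$$\beta_r\le2\,\mathbb E\|\mathbf I_{U_r}g(u_s)\|^2+2\kappa^2\tau_s\le2(r/m)^{1/2}+22\kappa^2(r/m)^{1/8}\le24\kappa^2(r/m)^{1/8}.$$
With $r_0=m(24\kappa^2)^{-8}$, we conclude that
$$\sum_{r=1}^m\frac{\beta_r}r\le\sum_{r\le r_0}\frac{(r/r_0)^{1/8}}r+\sum_{r_0<r\le m}\frac1r\le9+8\log(24\kappa^2)\le35\Lambda_{\rm RR}.\qquad∎$$

To obtain a tail bound, we use the classical energy inequality for increasing processes. Let $Y$ be the sum of $X_k$ over one epoch, and condition on the start of that epoch. For indices within the epoch, Lemma B.3 and $X_k\le1$ give
$$\mathbb E\Big[\sum_{i\ge k}X_i\ \Big|\ \mathcal F_k\Big]\le36\Lambda_{\rm RR}.$$
We have $Y^l\le l!\sum_{k_1\le\dots\le k_l}X_{k_1}\cdots X_{k_l}$. Summing over the last index and conditioning, $l$ times, gives $\mathbb EY^l\le l!\,(36\Lambda_{\rm RR})^l$. Thus $\mathbb Ee^{Y/(72\Lambda_{\rm RR})}\le2$.

Iterate over the epochs and apply Markov's inequality. With probability at least $1-e^{-\lambda}$, we get $\sum_kX_k\le72\Lambda_{\rm RR}(T\log2+\lambda)$. This proves (3) and Theorem 4.2. ∎

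## Appendix C: Proof of Lower Bounds

Case 1 of Theorem 4.3 follows from part 2 of Theorem 4.1. For the other cases, we may replace $\kappa$ by $\bar\kappa$, so $1\le\kappa\le\sqrt b$. Write $\Lambda=\Lambda_{\rm RR}$ in case 2, and $\Lambda=\Lambda_{\rm cyc}$ in cases 3 and 4. In all cases, $1\le\Lambda\le2b$.

We use two losses, $\ell_0$ and $\ell_0+h$. The dataset $D$ holds $n$ copies of the first, and $D'$ replaces one copy by the second. Both $\ell_0$ and $h$ will be convex and $\frac12$-Lipschitz. They will be $\frac12$-smooth and $\frac\kappa2$-smooth, respectively. Since $n\ge\kappa$, Assumption 3.2 holds and both datasets are admissible.

Define the Moreau envelope
$$\operatorname{env}\psi(w)=\min_u\Big\{\psi(u)+\frac\kappa4\|u-w\|^2\Big\}.$$
For convex Lipschitz $\psi$, it is convex and $\frac\kappa2$-smooth, and it inherits the Lipschitz bound of $\psi$. Its gradient is $\frac\kappa2(w-u)$, where $u$ is the minimizer.

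Let $j_k$ be the index of the block read at step $k$. Bars denote the noiseless run on $D$ with the same schedule. In any dimension, $\Pi$ denotes the orthogonal projection onto $\mathbf 1^\perp$.

### C.1 Losses That Anticipate the Next Block

Choose one coordinate from each block, and call the resulting vector $x\in\mathbb R^b$. In cases 2 and 3, take
$$\ell_0=a\langle\mathbf 1,x\rangle,\qquad a=\frac1{4\sqrt b},\qquad h=h_P:=\operatorname{env}\big(\tfrac14\|P\,\cdot\|\big)(x).$$
Here $P$ is an orthogonal projection with $P\mathbf 1=0$. Then $\nabla h_P(x)=\operatorname{clip}(\frac\kappa2Px)$, where $\operatorname{clip}$ is the projection onto the ball of radius $\frac14$.

Suppose that, before step $k$, exactly $t$ epochs are complete and the blocks in $F\subseteq[b]$ have been visited in the current epoch. Then $\bar x^{k-1}=-a(t\mathbf 1+\mathbf 1_F)$, and
$$q_k:=\partial_{j_k}h_P(\bar x^{k-1})=-\Big[\operatorname{clip}\Big(\frac\kappa{8\sqrt b}P\mathbf 1_F\Big)\Big]_{j_k}.$$
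We choose $P$ so that, in every epoch,
$$\sum_{k\text{ in the epoch}}q_k^2\ge c_1\Lambda. \tag{4}$$

**Any sweeping schedule.** Take $P=\Pi$, and let $r=b-|F|$. Then $(\Pi\mathbf 1_F)_{j_k}=-(1-r/b)$ and $\|\Pi\mathbf 1_F\|^2=r(1-r/b)$. For $r\le b/2$, this gives
$$q_k^2\ge\frac1{256}\min\Big\{\frac{\kappa^2}b,\frac1r\Big\}.$$
The sum of these minima over $1\le r\le b$ is at least $\max\{1,\log(\kappa^2/2)\}$. The minima are nonincreasing in $r$, so the terms with $r\le b/2$ carry at least a third of that sum. This proves (4) in case 2.

**A repeated order.** We need a projection with large triangular row sums. For an $m\times m$ matrix $H$, put
$$N(H)=\Big(\sum_i\Big(\sum_{j<i}H_{ij}\Big)^2\Big)^{1/2}.$$

**Lemma C.1.** For every $m\ge2$, there is an orthogonal projection $Q$ on $\mathbb R^m$ with $Q\mathbf 1=0$ and $N(Q)\ge c_2\sqrt m\log m$.

*Proof.* The function $N$ is a seminorm, and $N(H)\le\sqrt m\|H\|_{\rm F}$. Define the symmetric matrix
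$$H_{ij}=\frac{(-1)^i-(-1)^j}{2\pi(i-j)}\quad(i\ne j),\qquad H_{ii}=0 .$$
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$. Hence $H$ has operator norm at most $1$. Moreover,
$$\Big|\sum_{j<i}H_{ij}\Big|=\frac1\pi\sum_{l<i,\ l\text{ odd}}\frac1l\ge\frac{\log i}{2\pi}.$$

The matrix $H-\Pi H\Pi$ is a sum of two matrices of rank and norm at most one. Thus $N(\Pi H\Pi)\ge N(H)-2\sqrt m$. The positive and negative parts of $\Pi H\Pi$ are convex combinations of orthogonal projections that annihilate $\mathbf 1$. One of these projections therefore has $N(Q)\ge\frac12N(\Pi H\Pi)$. This proves the claim for large $m$. For the finitely many remaining $m$, take $Q=\Pi$ and decrease $c_2$. ∎

For a repeated order, let $\omega(j)\in\{0,\dots,b-1\}$ be the number of steps by which block $j$ cyclically follows block $1$. Set
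$$m=\max\{2,\lfloor b/(2\kappa^2)\rfloor\},$$
so that $m\le b/2$ and $m\le2b/\kappa^2$. List the blocks by increasing $\omega$, and cut the list into $\lfloor b/m\rfloor$ windows of length $m$ and a remainder. Let $P=P_\omega$ act as $Q$ on each window and as zero on the remainder.

The set $F$ is a cyclic interval, so $\mathbf 1_F$ is nonconstant on at most two windows. Each of them contributes at most $m/4$ to $\|P_\omega\mathbf 1_F\|^2$. Hence $\|P_\omega\mathbf 1_F\|^2\le b/\kappa^2$, and no clipping occurs.

The epoch boundary splits at most one window. At least $\lfloor b/m\rfloor-1\ge b/(3m)$ windows are not split, and each contributes $\frac{\kappa^2}{64b}N(Q)^2$ to the sum in (4). That sum is therefore at least a constant times $\kappa^2\log^2m$. This proves (4) for $\Lambda_{\rm cyc}$.

### C.2 Losses That Learn a Secret Order

In case 4, the loss cannot depend on $\omega$. Choose a second coordinate from each block, forming $y\in\mathbb R^b$. Put $s=\langle\mathbf 1,y\rangle$ and $\gamma=1/(2b)$, and take
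$$\ell_0=a\langle\mathbf 1,x\rangle+\tfrac18y_1+\phi(s),\qquad\phi'(s)=\gamma\max\{-\tfrac12,\min\{s,\tfrac12\}\}.$$
This function is convex, $\frac12$-Lipschitz and $\frac12$-smooth, and $\bar x$ is the same as before. As long as $|s|\le\frac12$, a noiseless step on block $j$ acts by
$$y_j\leftarrow y_j-\gamma s-\tfrac18\mathbb 1\{j=1\},\qquad s\leftarrow(1-\gamma)s-\tfrac18\mathbb 1\{j=1\}. \tag{5}$$
We have $\frac12\le(1-\gamma)^b\le e^{-1/2}$. It follows that $-\frac13\le\bar s\le0$ at all times, so (5) always applies to the noiseless run.

**The iterate records the order.** Until block $1$ is first visited, $\bar y=0$. Call the $b$ steps starting at a visit to block $1$ a *round*. After the first step of round $i$, we have $\bar s=-s_i$, where $s_i\ge\frac18$ does not depend on the order. During that round, each $\bar y_j$ with $j\ne1$ increases by
$$\gamma s_i(1-\gamma)^{\omega(j)-1}\ge\frac1{32b}. \tag{6}$$
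Earlier blocks receive larger increments and receive them sooner. So, at all times after $t$ complete rounds,
$$\bar y_j-\bar y_{j'}\ge\frac t{64b^2}\qquad\text{whenever }1\le\omega(j)<\omega(j'). \tag{7}$$

**The changed sample reads the order.** Let $\omega'$ range over all bijections $[b]\to\{0,\dots,b-1\}$ with $\omega'(1)=0$. Define
$$\psi_{\omega'}(x,y)=\frac14\|P_{\omega'}x\|-\frac1{4b^{3/2}}\sum_j\omega'(j)y_j,\qquad h=\operatorname{env}\Big(\max_{\omega'}\psi_{\omega'}\Big).$$
Each $\psi_{\omega'}$ is convex and $\frac12$-Lipschitz. Hence $h$ has the required properties, and it does not depend on the realized order.

Any $\omega'\ne\omega$ can be turned into $\omega$ by exchanging inverted pairs. By (7), each exchange decreases $\sum_j\omega'(j)\bar y_j$ by at least $t/(64b^2)$. Also, $\|P_{\omega'}\bar x\|\le a\sqrt b=\frac14$. Thus, for $t\ge300b^{7/2}$,
$$\psi_\omega(\bar x,\bar y)-\psi_{\omega'}(\bar x,\bar y)\ge\frac t{256b^{7/2}}-\frac1{16}\ge1 .$$
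The maximum therefore equals $\psi_\omega$ on the unit ball around $(\bar x,\bar y)$.

The minimizer defining $\operatorname{env}\psi_\omega(\bar x,\bar y)$ lies within distance $1/\kappa\le1$ of $(\bar x,\bar y)$. Since the maximum dominates $\psi_\omega$ everywhere, the same point is the minimizer defining $h(\bar x,\bar y)$. Consequently,
$$\nabla_xh(\bar x,\bar y)=\nabla h_{P_\omega}(\bar x)\qquad\text{after the first }302\,b^{9/2}\text{ steps}. \tag{8}$$
In case 4, we define $q_k$ using $P_\omega$ for the realized $\omega$. Then (4) holds by Section C.1.

### C.3 Proof of Theorem 4.3

Assume $\sigma^2\le c\Lambda\sigma_0^2$ with $c\le1$. Fix an absolute constant $\eta>0$ with $\eta\le\frac1{100}$ and $\eta^2\le c_1/96$.

**Step 1: both runs follow the noiseless path.** Let $z^k$ be the deviation from the noiseless run in the chosen coordinates. There are at most $2b$ of them. The deviation is driven by the noise and, under $D'$, by the term $\nabla h/n$.

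A perturbation of $x$ simply persists. Under (5), a unit perturbation of $y_j$ persists and also changes the coordinate updated $l$ steps later by $-\gamma(1-\gamma)^{l-1}$. Every perturbation therefore enters every later coordinate with a coefficient in $[-1,1]$.

Condition on the schedule. While (5) applies, each entry of $z^k$ equals a centered Gaussian of variance at most $K\sigma^2$, plus a term of size at most $K/n$. Take a union bound over these Gaussians. Outside an event of probability $\delta$, for all $k$,
$$\|z^k\|\le\sqrt{2b}\Big(\sigma\sqrt{2K\log(4bK/\delta)}+\frac Kn\Big)\le\eta\,b^{-3/2}. \tag{9}$$
The second inequality uses $\sigma^2\le2K\lambda/(n\epsilon)^2$ and the hypothesis on $n$, with $C$ large. In case 4, (9) implies $|s-\bar s|<\frac16$. By induction on $k$, the run never leaves the region where (5) applies.

Define $e_k=\partial_{x_{j_k}}h(\theta^{k-1})-q_k$. By smoothness and (9), $|e_k|\le\eta/b$, except during the initial steps excluded in (8), where $|e_k|\le1$. Those steps occur only in case 4, where $T\ge Cb^5$. Hence, on the event (9),
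$$\|e\|^2\le2\eta^2T .$$

**Step 2: a distinguishing statistic.** Let $\rho_k=x^{k-1}_{j_k}-x^k_{j_k}-a$, and let $\xi_k$ be the standard normal noise in that coordinate at step $k$. Then
$$\rho_k=\sigma\xi_k\ \text{ under }D,\qquad\rho_k=\sigma\xi_k+\frac{q_k+e_k}n\ \text{ under }D'.$$
Set $\alpha_k=1$ when the transcript or the last iterate is released. Set $\alpha_k=(K-k+1)/K$ when the average is released. Write $\alpha q=(\alpha_kq_k)_k$.

At least $T/3$ epochs have all $\alpha_k\ge\frac12$, so (4) gives $\|\alpha q\|^2\ge c_1\Lambda T/12$. In particular, $\|e\|\le\frac12\|\alpha q\|$ on the event (9). Consider
$$Y=\frac1{\sigma\|\alpha q\|}\sum_k\alpha_kq_k\rho_k .$$
The $q_k$ depend only on the schedule, so $Y$ is standard normal under $D$. Under $D'$, it is a standard normal variable plus a shift. Since $\alpha_k\ge\alpha_k^2$, on the event (9) the shift is at least
$$\frac{\|\alpha q\|-\|e\|}{n\sigma}\ge\mu:=\frac1{n\sigma}\sqrt{\frac{c_1\Lambda T}{48}} .$$

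**Step 3: the release determines $Y$.** This is clear for the transcript. For a repeated order, $q_k=q(j_k)$ depends only on the block. If $o$ is the $x$-part of the released vector, then
$$\sum_k\alpha_kq_k\rho_k=-\sum_jq(j)\,o_j-a\sum_k\alpha_kq_k .$$
So $Y$ is a function of the release and the permutation. This settles case 3. In case 4, the release also determines the permutation on the event (9), as follows.

- *The average.* The entries of the noiseless average of $x$ increase along the permutation in steps of $a/b=b^{-3/2}/4$. Sorting $o$ therefore recovers the permutation.
- *The last iterate.* Distinct permutations give vectors $\bar y^K$ at distance at least $1/(32b)$. If their maps $\omega$ differ, this follows from (7). If their maps $\omega$ agree, the final round reaches different sets of blocks, and it follows from (6). The nearest candidate $\bar y^K$ therefore identifies the permutation.

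**Step 4: conclusion.** In each run, a fixed function of the release equals $Y$ on the event (9). If the release were $(\epsilon,\delta)$-DP, Lemma A.2 would give $\mu^2<16\epsilon^2/\lambda$. But $\sigma^2\le c\Lambda\sigma_0^2$ gives $\mu^2\ge c_1\epsilon^2/(48c\lambda)$. This is a contradiction for $c\le c_1/768$. ∎

## Appendix D: Proof of Utility Guarantees

Privacy in Corollary 4.4 follows from Theorem 4.1 with $\mathcal U=\{[d]\}$, $W=pKL^2/\sigma^2$ and $B=L^2/\sigma^2$.

Write $f=f_D$ and $f^\star=f(w^\star)$. Convexity and $M$-smoothness give
$$\langle\nabla f(\theta),\theta-w^\star\rangle\ge f(\theta)-f^\star+\frac1{2M}\|\nabla f(\theta)\|^2 .$$
Expanding the square in (1) and using this inequality, we get
$$\mathbb E\big[\|\theta^k-w^\star\|^2\mid\mathcal F_{k-1}\big]\le\|\theta^{k-1}-w^\star\|^2-\frac{2p}M\big(f(\theta^{k-1})-f^\star\big)+\frac{pd\sigma^2}{M^2}.$$
Sum over $k$ and apply Jensen's inequality:
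$$\mathbb Ef(\bar\theta)-f^\star\le\frac{MR^2}{2pK}+\frac{d\sigma^2}{2M}.$$
Substituting the values of $K$ and $\sigma^2$ proves the corollary. ∎
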